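# The jump curve in the Clark–Clarke–Munro fishery: a sharp stability threshold

Claude

*Autonomous unpublished manuscript*

## Summary

In the fishery model of Clark, Clarke and Munro, an abundant stock calls for an impulsive investment that carries the state to a jump curve. Baumeister and Leitão derive the optimal policy for concave growth under the unproved assumption that this curve is a graph over the stock axis. We determine how far the graph property extends when the growth function is perturbed on a fixed compact set away from the equilibria.

For all data satisfying their standing hypotheses, the property holds for twice continuously differentiable perturbations that are small in $C^{1,\alpha}$ with $\alpha>1/2$. It is destroyed by suitable smooth perturbations that are arbitrarily small in $C^{1,1/2}$.

For $C^1$-small perturbations of class $C^{1,\alpha}$, $0\le\alpha\le 1/2$, supported in a suitable interval, the minimal stock levels of the optimal trajectories form a set of Hausdorff dimension at least $\alpha+1/2$. On an interval of initial stocks this bound is generically attained, and the discontinuities of the optimal investment are dense.

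## 1 Introduction

### 1.1 Description of the model

We consider the model of [2]. The biomass $x$, the capital $K$ and the fishing effort $E$ obey
$$\dot x=F(x)-Ex,\qquad dK=-\gamma K\,dt+\mu(dt),\qquad 0\le E\le K,$$
with $x(0)=x_0$ and $K(0-)=K_0$. The investment $\mu$ is a non-negative Borel measure on $[0,\infty)$ with $\int e^{-\delta t}\mu(dt)<\infty$, and $K$ is right continuous. The owner minimizes
$$J=r\int_{[0,\infty)}e^{-\delta t}\mu(dt)+\int_0^\infty e^{-\delta t}(c-px)E\,dt .$$
Here $p$ is the price of fish, $c$ the cost of effort and $r$ the price of capital. Processes that agree almost everywhere are identified.

### 1.2 The perturbed control problem

As in [1], let $\kappa=\delta+\gamma$, $r'=r\kappa$, $c_*=c+r'$ and
$$g=\delta-F'+F/x,\qquad \psi=px(\delta-F')-cg,\qquad \psi_*=\psi-r'g=(px-c_*)g-pF .$$
The standing hypotheses of [1] are the following.

- **(V1)** $F\in C^2[0,\infty)\cap C^3(0,\bar x)$, $F(0)=F(\bar x)=0$, $F>0$ on $(0,\bar x)$, and $F''<0$ on $[0,\bar x]$.
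- **(V2)** $\delta,r,c,\gamma>0$.
- **(V3)** $c_*<p\bar x$.
- **(V4)** In $(0,\bar x)$, $\psi$ has a single zero $\tilde x$ and $\psi_*$ has a single zero $x^*$. Each function is negative before its zero and positive after it.
- **(V5)** $\psi'>0$ on $(0,\tilde x)$ and $\psi_*'>0$ on $(\tilde x,\bar x)$.
- **(V6)** $g'>0$ on $(0,\bar x)$.

One has $\tilde x<x^*$ and $px^*>c_*$. We put $K^*=F(x^*)/x^*$.

**Remark 1.** Condition (V6) strengthens concavity, since $g(0+)=\delta$ and $F''=-g'-(g-\delta)/x$. Together, (V5) and (V6) make $\psi+cg=px(\delta-F')$ increasing near $0$. They therefore imply $F'(0)\le\delta$. □

Throughout, $F_0$ is a growth function for which (V1)–(V4) hold. We study the initial states $K_0=0$, $x_0\in(x^*,x_1]$, where $x_1\le \bar x$ is fixed according to the following condition.

- **(V7)** Either $F_0'(0)\le\delta$ and $x_1=\bar x$, or every optimal process for $F_0$ starting in $(x^*,x_1]$ satisfies $x(t)>\tilde x$ for all $t$.

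By Remark 1, the first alternative covers all data admitted in [1]. By Corollary 4 below, the second always holds when $x_1$ is close to $x^*$. Lemma 3 gives $K(0)>K^*$, so the optimal trajectories are the same for all $K_0\le K^*$.

Write $y=\ln x$, and accordingly $\tilde y,y^*,y_0,y_1,\bar y$. Fix a compact set $S\subset(-\infty,\bar y)\setminus\{\tilde y,y^*\}$. The perturbed growth functions are
$$F(x)=F_0(x)+x\,\eta(\ln x),\qquad \eta\in\mathcal B:=\{\eta\in C^1(\mathbb R):\ \operatorname{supp}\eta\subset S,\ \|\eta\|_{C^1}<\varepsilon_0\}.$$
We choose $\varepsilon_0$ so small that $(F/x)'<0$ and that (V4) holds with the same $\tilde x$ and $x^*$. The perturbation thus neither moves an equilibrium nor creates one.

The property to be examined is:

- **(G)** For every $x_0\in(x^*,x_1]$ there is exactly one optimal process, and its initial capital $h_s(x_0):=K(0)$ depends continuously on $x_0$.

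The graph of $h_s$ is the *jump curve*. An initial value with more than one optimal process is called an *indifference point*. The *trough* of a process is $m=\min_t y(t)$.

### 1.3 Earlier work

For concave $F$, the policy was obtained in [2] by a verification argument. Baumeister and Leitão [1] consider that argument incomplete and work from the maximum principle instead. They show that the jump curve is a graph over some interval $[x^*,x_s]$ (Corollary 25 there). Their main result, Theorem 27, assumes $x_s=\bar x$, and they report having no condition that ensures this.

Property (G) expresses the graph assumption in terms of optimal processes. We do not discuss differentiability of $h_s$. The case $\eta=0$ agrees with [2] and serves here as a lemma. Our counterexamples are not concave, so they limit extensions of [1] without contradicting it.

Indifference points are familiar in non-concave problems [3, 10]. In the classical growth and fishery examples, a threshold separates different long-run outcomes [6, 10]. Here all optimal processes reach the same steady state in finite time.

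The nearest analogue of our dimension theorem concerns the regular Lagrangian points of the inviscid Burgers equation with Brownian or fractional Brownian data [7, 8, 9]. The idea of deriving a lower bound for the dimension from a Hölder estimate comes from that subject; see Handa [4]. The gain of half a derivative under Abel's integral is classical [5]. We have not found a regularity threshold or a dimension bound for the fishery model in the literature.

### 1.4 Outline of the paper

Section 2 derives the form of the optimal processes without concavity. It adapts the switch functions and sign arguments of [1].

Section 3 studies the first and second variations. The main step is Lemma 7. It shows that, up to an error controlled by $\|\eta\|_{C^1}$, the curvature of the perturbation acts only through
$$D\eta(m):=\int_m^\infty\frac{\eta''(y)}{\sqrt{y-m}}\,dy,$$
evaluated at the level where the stock turns. Up to a constant factor, this is the Weyl derivative of order $3/2$.

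Section 4 contains the main results, Theorems 11–13. The Appendix proves existence and the necessary conditions.

### 1.5 Interpretation of the main results

Under the assumptions of Section 1.2, the outcome depends on the norm in which the perturbation is small. In Cases 2 and 3, $S$ is a compact interval of levels between $\tilde y$ and $y^*$ that lies inside the range of the unperturbed troughs.

**Case 1: $\eta\in C^2$ is small in $C^{1,\alpha}$, $\alpha>1/2$** (Theorem 11).
The optimal initial fleet is unique and varies continuously with the stock. This holds although $F''$ may take arbitrarily large positive values.

**Case 2: $\eta\in C^\infty$ is small in $C^{1,1/2}$** (Theorem 12).
There can be arbitrarily many stocks at which two different fleets are optimal. The optimal investment jumps at each of them. For suitable logistic data this happens with every hypothesis of [1] intact except the concavity conditions $F''<0$ and (V6).

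**Case 3: $\eta\in C^{1,\alpha}$, $0\le\alpha\le1/2$, is small in $C^1$** (Theorem 13).
On an interval of initial stocks, the optimal troughs form a set of dimension at least $\alpha+1/2$. For generic $\eta$ in the closure of the smooth perturbations, equality holds and the indifference points are dense. If $\alpha<1/2$, the depth to which the stock is fished down then changes only by jumps.

## 2 Necessary conditions

Let $\eta\in\mathcal B$ and $f(y)=e^{-y}F(e^y)=f_0(y)+\eta(y)$. Then
$$\dot y=f(y)-E,\qquad f'<0,\qquad g=\delta-f'>\delta .$$
From now on $g,\psi,\psi_*$ are regarded as functions of $y\le \bar y$; they are bounded. Primes on $F$ and $F_0$ still denote derivatives in $x$. Unless stated otherwise, constants $C$ and those implied by $O$ and $\asymp$ are uniform in $\eta\in\mathcal B$.

We use the integration by parts familiar from most rapid approach problems [11]. Substituting $E=f-\dot y$ and $r\int e^{-\delta t}\mu(dt)=r'\int e^{-\delta t}K\,dt$ shows that $J$ differs by a constant from the *loss*
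$$\mathcal L=\int_0^\infty e^{-\delta t}\big[U(y)+r'(K-E)\big]dt,\qquad U(y)=\int_{y^*}^y\psi_* . \tag{1}$$
Both terms are non-negative, and $U$ vanishes only at $y^*$. For $y_0=y^*$, the only optimal process is therefore the *stationary* one, $y=y^*$ and $E=K=K^*$.

For any admissible process define
$$w(t)=\int_t^\infty\psi_*(y(s))\,e^{-\int_t^s g}ds,\qquad z(t)=r'+w(t)=\int_t^\infty\psi(y(s))\,e^{-\int_t^s g}ds, \tag{2}$$
$$\lambda(t)=\int_t^\infty e^{-\kappa(s-t)}z^+(s)\,ds .$$
These functions satisfy $\dot w=gw-\psi_*$, $\dot z=gz-\psi$ and $\dot\lambda=\kappa\lambda-z^+$. Fix $\bar K$ such that $r\bar K>p\bar x+p\max F/\delta$ for all $\eta\in\mathcal B$.

**Lemma 2.** *Let $\eta\in\mathcal B$ and $y_0\in[y^*,\bar y]$.*

*(a) An optimal process exists, and every optimal process has $K(0)<\bar K$.*

*(b) Let $\eta_n\to\eta$ in $\mathcal B$ and $y_{0,n}\to y_0$. Any sequence of corresponding optimal processes has a subsequence converging to an optimal process for $(\eta,y_0)$. The convergence is locally uniform for $y$, almost everywhere for $K$, and weak-star on bounded intervals for $E$.*

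*(c) Along an optimal process, $E=K$ a.e. on $\{z>0\}$ and $E=0$ a.e. on $\{z<0\}$. Moreover $\lambda\le r$ everywhere, and $\lambda=r$ holds $\mu$-a.e.*

The proof is in the Appendix.

**Lemma 3.** *There is $\bar T<\infty$ such that every optimal process with $\eta\in\mathcal B$ and $y_0>y^*$ has the following properties.*

*(a) $z(t)>0$ whenever $y(t)\ne\tilde y$.*

*(b) There are $0<t_1<T\le\bar T$ such that $y>y^*$ on $[0,t_1)$, $y^*-\bar K/\gamma\le y<y^*$ on $(t_1,T)$, and the process is stationary on $[T,\infty)$.*

*(c) $K=ke^{-\gamma t}$ on $[0,T)$, with $K^*<k<\bar K$.*

*(d) $\lambda(0)=r$, $w(0)>0$, and $\lambda<r$ on $(0,T)$.*

**Proof:** Ad (a). Suppose $z(t)\le0$ and $y(t)>\tilde y$. Then $\dot z(t)<0$, so the process enters the set $\{z<0,\ y>\tilde y\}$. It never leaves this set, because there $E=0$, $\dot y\ge0$ and $\dot z<0$. Now (2) gives $z(t)>0$, a contradiction. Thus $z>0$ wherever $y>\tilde y$, in particular at $t=0$.

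Suppose next that $z<0$ on a maximal interval with left endpoint $t'$. On that interval $y\le\tilde y$ and $y$ increases strictly. Hence $y(t')<\tilde y$ and $\dot z(t')=-\psi>0$, which is impossible. So $z\ge0$. At a zero of $z$ we then have $0=\dot z=-\psi$, that is, $y=\tilde y$.

Ad (b)–(d). If $y(t)=y^*$ and $K(t-)\le K^*$, the stationary continuation is admissible. By (1), an optimal process must use it.

Let $t_1\le\infty$ be the first time at which $y=y^*$. If $\lambda(t)=r$ for some $t\in(0,t_1)$, then $\dot\lambda(t)=0$, hence $w(t)=0$ and $\ddot\lambda(t)=\psi_*>0$. This contradicts $\lambda\le r$. So $\lambda<r$ on $(0,t_1)$, and $K=ke^{-\gamma t}$ on $[0,t_1)$.

If $t_1=\infty$ or $K(t_1-)\le K^*$, then $y\ge y^*$ at all times. In that case $w\ge0$ and $w(0)>0$, whence $\lambda(0)>r$. Therefore $t_1<\infty$ and $K(t_1-)>K^*$. In particular $k>K^*$, $\lambda(0)=r$ and $t_1\le\gamma^{-1}\ln(\bar K/K^*)$. Further, $w(0)=-\dot\lambda(0)\ge0$, and equality would again give $\ddot\lambda(0)>0$.

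By (a), $E=K$ while $y$ is near $y^*$. Hence $y<y^*$ on a maximal interval $(t_1,T)$. If $T<\infty$, then $K(T-)\le K^*$ and the process is stationary after $T$. Whether or not $T$ is finite, (2) gives $w<0$ on $[t_1,T)$ and $w=0$ afterwards. Thus $\lambda<r$ on $[t_1,T)$, and no investment occurs there. Finally,
$$0>y(t)-y^*\ge K^*(t-t_1)-\bar K/\gamma\qquad(t_1<t<T),$$
which bounds both $T$ and $y$. ∎

**Corollary 4.** *In Lemma 2(b), $y_n\to y$ uniformly on $[0,\infty)$. The troughs and the values $w_n(0)$ converge to those of the limit. If $y_0>y^*$, the same is true of $K_n(0)$.*

**Proof:** All the processes are stationary after $\bar T$, which gives the first two statements. For the last, note that $K_n(t)=K_n(0)e^{-\gamma t}$ for $t<(y_{0,n}-y^*)/\bar K$. ∎

## 3 Exploitation of the necessary conditions

A *free arc* is a solution of $\dot y=f(y)-K$ with $K=ke^{-\gamma t}$, $k>0$. Its velocity $v=\dot y$ satisfies
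$$\dot v=f'(y)v+\gamma K .$$
Hence $v\exp(-\int f')$ increases strictly, and $v$ has at most one zero $t_m$. Write $m=y(t_m)$. For $K^*\le k\le\bar K$ and $t,t_m\in[0,\bar T]$, integration gives
$$|v(t)|\asymp|t-t_m|,\qquad y(t)-m\asymp(t-t_m)^2 . \tag{3}$$

Suppose the free arc starting at $(y_0,k)$, with $y_0>y^*$, falls below $y^*$. It then returns to $y^*$ at a time $T$ with $K(T)<K^*$. If $k\le\bar K$, the estimates in Lemma 3 give $T\le\bar T$. Adding the stationary continuation yields an admissible process, which we call *free*. Its loss is
$$L(y_0,k)=\int_0^Te^{-\delta t}U(y)\,dt .$$
By Lemma 3, every optimal process with trough above $\tilde y$ is free. Its initial capital minimizes $L(y_0,\cdot)$ over an open set of values of $k$.

The function $\xi=-\partial y/\partial k$ solves $\dot\xi=f'\xi+e^{-\gamma t}$, $\xi(0)=0$. Consequently
$$\xi(t)\asymp t\ \text{ on }[0,\bar T],\qquad \partial m/\partial k=-\xi(t_m)<0 . \tag{4}$$
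Since $U(y^*)=0$ and $w(T)=0$, differentiation of $e^{-\delta t}w\xi$ gives
$$L_k=-\int_0^Te^{-\delta t}\psi_*\xi\,dt=-\int_0^Te^{-\kappa t}w\,dt . \tag{5}$$
Along an optimal free process it follows that
$$L_k(y(t),K(t))=r-\lambda(t),\qquad 0\le t<t_1 . \tag{6}$$

For any admissible process put $\nu=px-c_*-w$. This function is bounded and satisfies $\dot\nu=g\nu-pxE$. Together with (2), this gives
$$\nu(t)=\int_t^\infty pxE\,e^{-\int_t^sg}ds\ge0,\qquad px(t)-\nu(t)=\int_t^\infty px(\delta-F')\,e^{-\int_t^sg}ds . \tag{7}$$

**Lemma 5.** *Let $\eta\in\mathcal B\cap C^2$, and consider either of the following families with a fixed initial value.*

*(i) The free processes, with parameter $k$. Here put $\Delta=e^{-\gamma t}$ and let $T$ be the return time.*

*(ii) The convex combinations $(1-\theta)(E_0,\mu_0)+\theta(E_1,\mu_1)$ of two optimal controls. Here put $\Delta=E_1-E_0$ and $T=\infty$.*

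*Let $\dot\xi=f'\xi+\Delta$, $\xi(0)=0$. Then the second derivative of the loss with respect to the parameter is*
$$\int_0^Te^{-\delta t}P\,\xi^2dt-\int_0^Tq\,\eta''(y)\,dt,\qquad q=e^{-\delta t}\nu\xi^2, \tag{8}$$
*where $|P|\le C$. If $F'\le\delta$ along the trajectory, then*
$$P\ge px(\delta-F')-C\|\eta\|_{C^1}. \tag{9}$$
*Moreover,*
$$\dot q=f'q+b,\qquad b=e^{-\delta t}(2\nu\xi\Delta-pxE\xi^2). \tag{10}$$

**Proof:** The term $K-E$ in (1) is affine in the parameter. The second variation $Y$ of $y$ solves $\dot Y=f'Y+f''\xi^2$, $Y(0)=0$.

In case (i) there are no boundary terms, since $U(y^*)=U'(y^*)=0$. In case (ii), $\Delta$ is bounded and vanishes after $\bar T$. Hence $\xi$ is bounded and $Y=O(t)$, which justifies differentiation under the integral.

Differentiating $e^{-\delta t}wY$, we find that the second derivative equals
$$\int_0^Te^{-\delta t}(U''\xi^2+\psi_*Y)\,dt=\int_0^Te^{-\delta t}(U''+wf'')\xi^2dt .$$
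Now $F'=f+f'$, $xF_0''=f_0'+f_0''$ and
$$U''=px(\delta-f-2f')-(px-c_*)f'' . \tag{11}$$
This gives (8) with
$$P=px(\delta-F')-(px-\nu)f'-\nu xF_0''-\nu\eta' .$$
If $F'\le\delta$ along the trajectory, the two middle terms are non-negative by (7). This proves (9). Equation (10) follows from the equations for $\nu$ and $\xi$. ∎

**Corollary 6.** *For $\eta=0$, property (G) holds, and $F_0'<\delta$ along the optimal processes starting in $[y^*,y_1]$. Their trough $m_0(y_0)$ is continuous on $[y^*,y_1]$, with $m_0(y^*)=y^*>m_0(y_1)$.*

**Proof:** By Lemma 3, distinct optimal processes have distinct efforts. Under the first alternative of (V7), $F_0'<\delta$ on $(0,\bar x]$. Lemma 5(ii) then makes the loss strictly convex between two distinct optimal controls, which is impossible.

Under the second alternative, all optimal processes are free. By (4), the free processes between two of them also stay above $\tilde y$. There $px(\delta-F_0')=\psi+cg>0$, so $L_{kk}>0$ by Lemma 5(i), and uniqueness follows again.

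The continuity statements follow from Corollary 4. ∎

We now estimate the second integral in (8). The constants in the next lemma do not depend on $\eta''$.

**Lemma 7.** *Let $\eta\in\mathcal B\cap C^2$ and $\rho>0$. Let $y$ be a free arc on $[t',t'']\subset[0,\bar T]$, with $K^*\le k\le\bar K$ and $|v(t')|,|v(t'')|\ge\rho$. Suppose $\dot q=f'(y)q+b$, where $|q|,|b|,|\dot b|\le1$. Then*
$$\int_{t'}^{t''}q\,\eta''(y)\,dt=q(t_m)\sqrt{\frac{2}{\gamma f(m)}}\;D\eta(m)+O(\|\eta\|_{C^1}).$$
*The first term is omitted if $v$ has no zero in $[t',t'']$. The implied constant may depend on $\rho$.*

**Proof:** The terms containing $f'$ cancel in
$$\frac{d}{dt}\frac qv=\frac bv-\frac{\gamma Kq}{v^2}. \tag{12}$$
On an interval where $|v|$ is bounded below, write $q\,\eta''(y)=(q/v)\frac d{dt}\eta'(y)$ and integrate by parts. The result is $O(\|\eta\|_{C^1})$. If $v$ has no zero, then $|v|\ge\rho/C$ throughout, and the proof is finished.

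Otherwise let $\ell=\min\{y(t'),y(t'')\}$. By (3), $\ell-m\ge\rho^2/C$, and $|v|\ge\rho/C$ wherever $y\ge\ell$. The levels above $\ell$ therefore contribute $O(\|\eta\|_{C^1})$ to the time integral. Integration by parts shows the same for their contribution to $D\eta(m)$.

Each level $y\in(m,\ell]$ is passed twice. Subscripts $-$ and $+$ denote values on the descending and ascending passage, as functions of $y$. The subscript $m$ denotes the value at $t_m$. The remaining part of the time integral is
$$\int_m^\ell\eta''(y)N(y)\,dy,\qquad N=\frac{q_+}{v_+}-\frac{q_-}{v_-}.$$

Put $s=\sqrt{y-m}$ and $v_0=\sqrt{2\gamma K_m}$, and note that $K_m=f(m)$. By (3), $|v_\pm|\asymp s$ and $|t_\pm-t_m|\asymp s$. The equation for $v$ gives
$$v_\pm^2=2\int_m^y(f'v_\pm+\gamma K_\pm)\,dy=v_0^2s^2+O(s^3). \tag{13}$$
Hence $v_++v_-=O(s^2)$ and $1/v_++1/v_-=O(1)$.

Call a pair $X_\pm$ *balanced about* $X_m$ if
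$$X_\pm=X_m+O(s),\qquad X_++X_-=2X_m+O(s^2).$$
Let $X$ be $K$ or $q$. Since $f'(y)$ takes the same value on both passages, $\dot X_+-\dot X_-=O(s)$. Therefore
$$\frac d{dy}(X_++X_-)=\frac{\dot X_+-\dot X_-}{v_+}+\dot X_-\Big(\frac1{v_+}+\frac1{v_-}\Big)=O(1),$$
so $K_\pm$ and $q_\pm$ are balanced.

Adding the two integrals in (13) now gives $v_+^2+v_-^2=2v_0^2s^2+O(s^4)$. Thus $V_\pm=v_\pm^2/s^2\asymp1$ is balanced about $v_0^2$. By Taylor's formula, smooth functions of $(K_\pm,q_\pm,V_\pm)$ are balanced as well. With $A=2q_m/v_0$ and (12), we obtain
$$N=\frac1s\sum_\pm q_\pm V_\pm^{-1/2}=\frac As+O(s),$$
$$\frac{dN}{dy}=\frac1{s^2}\Big(\frac{b_+}{V_+}-\frac{b_-}{V_-}\Big)-\frac\gamma{s^3}\sum_\pm K_\pm q_\pm V_\pm^{-3/2}=-\frac A{2s^3}+O(1/s).$$
So $R=N-A/s$ satisfies $R(m+)=0$ and $\int_m^\ell|R'|\,dy\le C$. One more integration by parts gives $\int_m^\ell\eta''R\,dy=O(\|\eta\|_{C^1})$, which proves the lemma. ∎

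From now on, $Z$ denotes a non-degenerate compact interval with
$$Z\subset\big(\max\{\tilde y,m_0(y_1)\},\,y^*\big). \tag{14}$$
Constants may depend on $Z$. By (3) and (4), a free process with $k\le\bar K$ and trough in $Z$ satisfies
$$t_m,\ \ \xi(t_m),\ \ |v(0)|,\ \ v(T-)\ \ge\ 1/C . \tag{15}$$

**Corollary 8.** *There is $B>0$ with the following property. If $\eta\in\mathcal B\cap C^2$, $m\in Z$ and $D\eta(m)>B$, then $m$ is not the trough of any optimal process.*

**Proof:** Such a process would be free, with $L_{kk}\ge0$. By (7), $\nu\ge(px^*-c_*)e^{-\bar T\sup g}$ on $[0,T]$. Hence $q(t_m)\ge1/C$ by (15). The functions $q,b,\dot b$ in (10) are uniformly bounded. Lemmas 5 and 7 give $L_{kk}\le C-D\eta(m)/C$, which is negative when $B$ is large. ∎

**Lemma 9.** *Let $\eta\in\mathcal B$. Consider optimal processes with initial values $y^*<y_a<y_b$, initial capitals $k_a,k_b$ and troughs $m_a,m_b>\tilde y$. Let $k'$ be the capital of the second process when it passes the level $y_a$. Then $k_a<k'<k_b$ and $m_b<m_a$.*

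**Proof:** Extend the first free arc backwards in time to the level $y_b$. For $y\in[y_a,y_b]$ and $i=a,b$, let $K_i(y)$ be the capital at level $y$. Put $s_i=K_i-f>0$ and $L_i(y)=L(y,K_i(y))$. Then
$$L_i'=(U-\delta L_i)/s_i .$$
Holding the stock at $y_a$ with $E=K=f(y_a)$ is admissible, so $U-\delta L_a\ge0$ at $y_a$. Since $(U-\delta L_a)'=\psi_*-\delta(U-\delta L_a)/s_a$ and $\psi_*>0$, we have $U-\delta L_a>0$ on $(y_a,y_b]$.

Suppose $k'<k_a$. Distinct orbits in the $(y,K)$-plane do not meet, so $s_b<s_a$ on $[y_a,y_b]$. The difference $d=L_b-L_a$ satisfies $d(y_a)\ge0$ and
$$d'=-\frac{\delta}{s_b}d+(U-\delta L_a)\Big(\frac1{s_b}-\frac1{s_a}\Big).$$
Hence $d(y_b)>0$, contradicting the optimality of the second process.

Equality $k'=k_a$ is also impossible: $L_k(y_a,k_a)=0$, whereas $L_k(y_a,k')>0$ by (6) and Lemma 3(d). Thus $k'>k_a$, and (4) gives $m_b<m_a$. The inequality $k'<k_b$ is due to depreciation. ∎

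We use the convention $C^{1,0}=C^1$.

**Lemma 10.** *Let $0\le\alpha<1/2$ and $\eta\in\mathcal B\cap C^{1,\alpha}$. Suppose the free processes from $(y_0,k)$ and $(y_0,\hat k)$, with $k,\hat k\le\bar K$, have troughs in $Z$. Then*
$$|L_k(y_0,k)-L_k(y_0,\hat k)|\le C|k-\hat k|^{\alpha+1/2},$$
*where $C$ may depend on $\alpha$ and $\|\eta\|_{C^{1,\alpha}}$.*

**Proof:** We may assume that $h=|k-\hat k|$ is small. Continue the two free arcs $y,\hat y$ to $[0,\bar T]$ and put $u=\hat y-y$. Then $|u|+|\dot u|\le Ch$. By (15), the return times differ by $O(h)$.

In (5), substitute $w=px-c_*-\nu$ and
$$\nu(t)=(px^*-c_*)e^{-\int_t^Tg}+\int_t^TpxK\,e^{-\int_t^sg}ds .$$
Then $f'$ appears only through its time integrals. It therefore suffices to prove
$$\Big|\int_0^{t'}\big(f'(\hat y)-f'(y)\big)dt\Big|\le Ch^{\alpha+1/2},\qquad 0\le t'\le\bar T. \tag{16}$$

Let $\tau=|t-t_m|$, where $t_m$ and $m$ belong to $y$. The times with $\tau\le\sqrt h$ contribute $O(h^{\alpha}\sqrt h)$ to (16).

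For $\tau\ge\sqrt h$, put $y_\theta=y+\theta u$ with $0\le\theta\le1$, and $\varphi=f'-f'(m)$. From (3) and $|\ddot y_\theta|\le C$ we get
$$|\dot y_\theta|\ge\frac\tau C,\qquad|\varphi(y_\theta)|\le C\tau^{2\alpha},\qquad\Big|\frac u{\dot y_\theta}\Big|\le\frac{Ch}\tau,\qquad\Big|\frac d{dt}\frac u{\dot y_\theta}\Big|\le\frac{Ch}{\tau^2}.$$
On each of the at most two remaining intervals,
$$\int\big(\varphi(\hat y)-\varphi(y)\big)dt=\int_0^1\left(\Big[\varphi(y_\theta)\frac u{\dot y_\theta}\Big]-\int\varphi(y_\theta)\,\frac d{dt}\frac u{\dot y_\theta}\,dt\right)d\theta,$$
where the square bracket denotes the boundary terms. For smooth $\varphi$ this is integration by parts. It extends to continuous $\varphi$ by uniform approximation, with the curves held fixed.

The right side is bounded by
$$Ch\,(\sqrt h)^{2\alpha-1}+Ch\int_{\sqrt h}^\infty\tau^{2\alpha-2}d\tau\le Ch^{\alpha+1/2}.$$
This proves (16). ∎

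## 4 Stability and breakdown of the jump curve

In all three theorems, $F_0$ satisfies (V1)–(V4) and $x_1$ is chosen by (V7). Under (V1)–(V6) we may take $x_1=\bar x$.

**Theorem 11.** *Let $S\subset(-\infty,\bar y)\setminus\{\tilde y,y^*\}$ be compact, and consider $\eta\in C^2$ supported in $S$.*

*(a) There is $\varepsilon>0$ such that (G) holds whenever $\|\eta\|_{C^1}<\varepsilon$ and $\sup D\eta<\varepsilon$.*

*(b) For every $\alpha\in(1/2,1]$ there is $\varepsilon_\alpha>0$ such that (G) holds whenever $\|\eta\|_{C^{1,\alpha}}<\varepsilon_\alpha$.*

**Proof:** Ad (a). By Corollary 4 it suffices to prove uniqueness. Suppose that $\|\eta_n\|_{C^1}<1/n$, that $\sup D\eta_n<1/n$, and that two distinct optimal processes start at $y_{0,n}\to y_0\in[y^*,y_1]$. By Corollaries 4 and 6, both converge to the unique unperturbed optimal process $(y,E,K)$ from $y_0$.

Let $E_{n,\theta}$ be the convex combinations of the two efforts, and $y_{n,\theta}$ the resulting trajectories. The primitives of $E_{n,\theta}$ converge uniformly to that of $E$. Gronwall's lemma gives $y_{n,\theta}\to y$ uniformly in $t\in[0,\bar T]$ and $\theta\in[0,1]$. After $\bar T$ the effort is $K^*$, so $|y_{n,\theta}-y^*|$ does not increase. The convergence is thus uniform on $[0,\infty)$.

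By Corollary 6 and (9), the first integral in (8) is at least
$$C^{-1}\int_0^\infty e^{-\delta t}\xi^2dt \tag{17}$$
for all large $n$ and all $\theta$. Here and below, constants may depend on the limit process.

The compact set $\{t:y(t)\in S\}$ lies in the relatively open set $\{t\ge0:y(t)\ne\tilde y,y^*\}$. Cover it by the relative interiors of finitely many disjoint compact intervals $[t',t'']$ contained in the latter set. On each of them $y$ is a free arc, by Lemma 3. We can arrange that $\dot y\ne0$ at the endpoints; note that $\dot y(0)<0$ if $y_0>y^*$.

For large $n$, $\eta_n''(y_{n,\theta})$ vanishes outside these intervals. Inside them both optimal trajectories avoid $\tilde y$ and $y^*$. Lemma 3 then gives $E_{n,\theta}=k_{n,\theta}e^{-\gamma t}$ and $\Delta=d_ne^{-\gamma t}$, with constants $k_{n,\theta}$ and $d_n$. Since $k_{n,\theta}\to K(0)$, the speeds at the endpoints are bounded below.

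On $[t',t'']$ we have
$$\xi(t)\,e^{-\int_{t'}^tf'}=\xi(t')+d_n\sigma(t),\qquad\sigma(t')=0,\quad\dot\sigma\asymp1 .$$
Taking $\sigma$ as the variable of integration shows that $\xi(t')^2+d_n^2\le C\int_{t'}^{t''}\xi^2dt$. By (10), the functions $|q|,|b|,|\dot b|$ are therefore at most $C\int_{t'}^{t''}\xi^2dt$. Since $q\ge0$, Lemma 7 yields
$$\int_{t'}^{t''}q\,\eta_n''(y_{n,\theta})\,dt\le\frac Cn\int_{t'}^{t''}\xi^2dt .$$

The two efforts differ, so $\xi\not\equiv0$. Comparison with (17) shows that the loss is strictly convex in $\theta$ for large $n$. This contradicts optimality at both $\theta=0$ and $\theta=1$.

Ad (b). Integration by parts gives
$$D\eta(m)=\frac12\int_0^\infty\frac{\eta'(m+s)-\eta'(m)}{s^{3/2}}\,ds .$$
For $\alpha>1/2$ it follows that $|D\eta|\le C_\alpha\|\eta\|_{C^{1,\alpha}}$, and (a) applies. ∎

The next theorem shows that the exponent cannot be lowered to $1/2$.

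**Theorem 12.** *Let $S=Z$ satisfy (14), and let $N\in\mathbb N$ and $\varepsilon>0$.*

*(a) There is $\eta\in\mathcal B\cap C^\infty$, with $\|\eta\|_{C^{1,1/2}}<\varepsilon$ and $\eta''>-\varepsilon$, for which $(x^*,x_1)$ contains at least $N$ indifference points. Every selection of the optimal initial capital has an upward jump at each of these $N$ points.*

*(b) There are logistic data satisfying (V1)–(V6), and an interval $Z$, for which the function $F$ in (a) also satisfies (V5) whenever $\varepsilon$ is small.*

**Proof:** Ad (a). Choose distinct levels $\ell_1,\dots,\ell_N\in\operatorname{int}Z$. Let $\chi\in C_c^\infty(\operatorname{int}Z)$ be non-negative and equal to $1$ near these levels. For $\varepsilon'>0$ and $0<\omega\le1$ set
$$\eta(y)=\varepsilon'\chi(y)\sum_{j=1}^N\phi_\omega(y-\ell_j),\qquad\phi_\omega(s)=(s^2+\omega^2)^{3/4}. \tag{18}$$
Direct differentiation gives
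$$\tfrac34(s^2+\omega^2)^{-1/4}\le\phi_\omega''(s)\le\tfrac32|s|^{-1/2}.$$
Hence $\|\eta\|_{C^{1,1/2}}\le C\varepsilon'$ and $\eta''\ge-C\varepsilon'$, with $C$ independent of $\omega$. For a fixed small $\rho>0$,
$$D\eta(\ell_j)\ge\tfrac34\varepsilon'\int_0^\rho(s^2+\omega^2)^{-1/4}s^{-1/2}ds-C\varepsilon'\longrightarrow\infty\qquad(\omega\to0). \tag{19}$$

By Corollary 6 and Lemma 9, there are disjoint compact intervals $I_j\subset(y^*,y_1)$ with $m_0(I_j)\subset\operatorname{int}Z$, such that $m_0-\ell_j$ is positive at the left endpoint of $I_j$ and negative at the right endpoint. By Corollary 4, these properties persist for all optimal troughs when $\|\eta\|_{C^1}$ is small. Fix $\varepsilon'$ small enough for this, for $\eta\in\mathcal B$, and for the required bounds. Then choose $\omega$ so that $D\eta(\ell_j)>B$ for every $j$.

Consider the set of $y_0\in I_j$ that admit an optimal trough $\ge\ell_j$, and the set of those that admit one $\le\ell_j$. Both sets are closed and non-empty, and together they cover $I_j$. They therefore have a common point.

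By Corollary 8, $\ell_j$ itself is not a trough. At the common point there are thus two optimal free processes with different troughs, and hence with initial capitals $k^-<k^+$. By Lemma 9, every optimal initial capital on $I_j$ is below $k^-$ to the left of this point and above $k^+$ to its right.

Ad (b). Take $F_0(x)=ax(1-x)$, $p=\delta=\gamma=1$ and $r=1/4$, with $a,c>0$ small. Then $c_*=\frac12+c$, $g=1+ax$ and
$$\psi=x(1-a+2ax)-c(1+ax).$$
The same formula with $c_*$ in place of $c$ gives $\psi_*$. Conditions (V1)–(V6) hold, and we may take $\bar K=8$.

For small $c$ we have $\tilde x<e^{-8}x^*$. By Lemma 3, the unperturbed optimal process from $x_0=1$ then stays above $\tilde x$ and is free. We claim that it falls below $c_*$.

On $[0,1/32]$ we have $x\ge e^{-8t}\ge3/4$, and so $\psi_*\ge1/8$. Also $te^{-t}\le\xi\le t$. If $x\ge c_*$ throughout, then $\psi_*\ge-a/4$ everywhere on the trajectory, and (5) gives
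$$0=\int_0^Te^{-t}\psi_*\xi\,dt\ge\frac18\int_0^{1/32}te^{-2t}dt-\frac a4 .$$
This is false for small $a$, which proves the claim.

We can therefore choose $Z$ in (14) so that $x<c_*$ on $Z$. By (11), the perturbation changes $U''=x\,d\psi_*/dx$ by
$$-x(\eta+2\eta')+(c_*-x)\eta''\ge-C\varepsilon .$$
So $U''$ stays positive for small $\varepsilon$. On $(0,\tilde x)$ the function $\psi$ is unchanged, and (V5) follows. ∎

Taking $Z$ close to $y^*$ places the indifference points arbitrarily close to $x^*$. Thus there is no interval $(x^*,x_s]$ on which the graph property holds throughout a $C^{1,1/2}$-neighbourhood of $F_0$.

For the last theorem, let $S=Z$ satisfy (14). Fix a non-degenerate compact interval $I\subset(y^*,y_1)$ with $m_0(I)\subset\operatorname{int}Z$, and put
$$M(\eta)=\{\text{troughs of optimal processes with }y_0\in I\}.$$
By Corollary 4, $M(\eta)$ is compact and depends upper semicontinuously on $\eta$. In particular, there are $\varepsilon_1\in(0,\varepsilon_0]$ and a compact interval $Z'\subset\operatorname{int}Z$ such that $M(\eta)\subset Z'$ whenever $\|\eta\|_{C^1}<\varepsilon_1$.

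Let $X_\alpha$ be the closure of $C_c^\infty(\operatorname{int}Z)$ in $C^{1,\alpha}$. The set $\mathcal B_\alpha=\{\eta\in X_\alpha:\|\eta\|_{C^1}<\varepsilon_1\}$ is open in a Banach space, so Baire's theorem applies to it.

**Theorem 13.** *Let $0\le\alpha\le1/2$.*

*(a) For every $\eta\in C^{1,\alpha}$ supported in $Z$ with $\|\eta\|_{C^1}<\varepsilon_1$,*
$$\dim_HM(\eta)\ge\alpha+\tfrac12,$$
*and $I$ contains at most countably many indifference points.*

*(b) For all $\eta$ in a dense $G_\delta$ subset of $\mathcal B_\alpha$, the set $M(\eta)$ is nowhere dense,*
$$\dim_HM(\eta)=\alpha+\tfrac12,$$
*and the indifference points are dense in $I$.*

**Proof:** Put $\beta=\alpha+1/2$.

Ad (a). All optimal processes starting in $I$ are free. Each indifference point therefore determines an open interval between two optimal initial capitals. By Lemma 9 these intervals are disjoint, so there are at most countably many.

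Let $\alpha<1/2$, take $y_a<y_b$ in $I$, and use the notation of Lemma 9. The second process reaches $y_a$ at a time $\tau\asymp y_b-y_a$. By Lemma 3(d) and Corollary 4, $w(0)$ has a positive lower bound over the optimal processes starting in $I$. Also $|\dot w|\le C$. If $y_b-y_a$ is small, (6) therefore gives
$$L_k(y_a,k')=r-\lambda(\tau)=\int_0^\tau e^{\kappa(\tau-t)}w(t)\,dt\ge\frac{y_b-y_a}C .$$
On the other hand, $L_k(y_a,k_a)=0$. Lemma 10, together with (4) and (15), yields
$$y_b-y_a\le C(k'-k_a)^\beta\le C(m_a-m_b)^\beta .$$
Thus a subset of $M(\eta)$ is mapped onto a subinterval of $I$ by a $\beta$-Hölder map. Hence $\dim_HM(\eta)\ge\beta$. For $\alpha=1/2$, apply this result to all smaller exponents.

Ad (b). First let $\alpha<1/2$. For $s\in(\beta,1)$ and $n\in\mathbb N$, let $\mathcal O_{s,n}$ consist of those $\eta\in\mathcal B_\alpha$ for which $M(\eta)$ has a finite cover by open intervals whose lengths satisfy $\sum l_i^s<1/n$. This set is open by upper semicontinuity. To show that it is dense, it suffices to approximate a smooth $\eta\in\mathcal B_\alpha$.

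For $\phi\in C_c^\infty(\mathbb R)$ define Abel's integral
$$\mathcal A\phi(m)=\int_0^\infty\phi(m+u)\,u^{-1/2}du .$$
It commutes with differentiation, and
$$D\phi=\mathcal A\phi'',\qquad \mathcal A^2\phi(m)=\pi\int_m^\infty\phi .$$
Splitting the integral at $u=\omega$ and integrating the tail by parts gives
$$\|\mathcal A\phi'\|_\infty\le2\omega^{1/2}\|\phi'\|_\infty+2\omega^{-1/2}\|\phi\|_\infty . \tag{20}$$

Fix $B'>B+\sup|D\eta|$ and $\beta'\in(\beta,s)$. Divide $Z'$ into $N$ intervals of equal length $d$, with endpoints $\ell_0<\dots<\ell_N$. Put $\omega=d^{1/\beta'}$, so that $\omega/d\to0$ as $N\to\infty$. Let $H$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define the smoothed sawtooth
$$\sigma(y)=B'\sum_{j=0}^{N-1}(y-\ell_j)\,H\Big(\frac{y-\ell_j}\omega\Big)H\Big(\frac{\ell_{j+1}-y}\omega\Big).$$
It is supported in $Z'$ and satisfies $\|\sigma^{(i)}\|_\infty\le Cd\,\omega^{-i}$ for $i=0,1,2$, where $C$ depends on $B'$. Moreover, $\sigma'=B'$ at every point of $Z'$ whose distance from all $\ell_j$ is at least $\omega$.

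Take $\chi\in C_c^\infty(\operatorname{int}Z)$ with $\chi=1$ on $Z'$, and set $\zeta=-\pi^{-1}\chi\,\mathcal A\sigma$. Since $\mathcal A\sigma$ vanishes to the right of $Z'$, the cutoff has no effect on $[\ell_0,\infty)$. Hence
$$D\zeta=-\pi^{-1}\mathcal A^2\sigma''=\sigma'\qquad\text{on }Z' .$$
By (20) and the bounds on $\sigma$,
$$\|\zeta\|_\infty\le Cd,\qquad\|\zeta'\|_\infty\le Cd\,\omega^{-1/2},\qquad\|\zeta''\|_\infty\le Cd\,\omega^{-3/2}.$$
Interpolation gives $\|\zeta\|_{C^{1,\alpha}}\le Cd\,\omega^{-\beta}=Cd^{1-\beta/\beta'}\to0$.

For large $N$ we thus have $\eta+\zeta\in\mathcal B_\alpha$, and Corollary 8 shows that
$$M(\eta+\zeta)\subset\bigcup_{j=0}^N(\ell_j-\omega,\ell_j+\omega).$$
Since $(N+1)(2\omega)^s\le Cd^{s/\beta'-1}\to0$, the set $\mathcal O_{s,n}$ is dense.

Intersect these sets over all $n$ and all rational $s\in(\beta,1)$. On the resulting dense $G_\delta$ set we have $\dim_HM(\eta)\le\beta<1$. So $M(\eta)$ is nowhere dense, and (a) gives equality.

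Now let $\alpha=1/2$. For each rational $\ell\in Z'$, the set $\{\eta\in\mathcal B_{1/2}:\ell\notin M(\eta)\}$ is open. It is also dense: add to a smooth $\eta$ a small function of the form (18) with the single level $\ell$, and apply (19) and Corollary 8. On the intersection of these sets, the compact set $M(\eta)$ contains no rational number and is therefore nowhere dense. Its dimension is $1$ by (a).

Finally, in either case, suppose that an open subinterval of $I$ contains no indifference point. On it the trough is continuous by Corollary 4 and strictly decreasing by Lemma 9. Then $M(\eta)$ contains an interval, a contradiction. ∎

**Remark 14.** For $\alpha<1/2$ and $\eta$ as in Theorem 13(b), the set $M(\eta)$ has Lebesgue measure zero. Every selection of the optimal trough is then a strictly decreasing function on $I$ whose total decrease equals the sum of its jumps. □

## 5 Appendix: existence and necessary conditions

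We prove Lemma 2.

Ad (a) and (b). The discounted revenue satisfies
$$\int_0^\infty e^{-\delta t}pxE\,dt=px_0+p\int_0^\infty e^{-\delta t}(F(x)-\delta x)\,dt<r\bar K .$$
Doing nothing gives $J=0$. Every process with $J\le0$ has $\int e^{-\delta t}\mu(dt)<\bar K$, and hence $K(t)<\bar Ke^{\delta t}$.

Consider a sequence of such processes with $\eta_n\to\eta$ and $y_{0,n}\to y_0$. The functions $e^{\gamma t}K_n(t)$ are non-decreasing and locally uniformly bounded. By Helly's theorem and weak-star compactness, a subsequence of $(K_n,E_n)$ converges as stated in (b). The limit satisfies $0\le E\le K$ and is admissible by Fatou's lemma. Gronwall's lemma gives $y_n\to y$ locally uniformly.

The integral (1), restricted to any bounded interval, converges along this subsequence. Its integrand is non-negative, so the loss of the limit is at most the lower limit of the losses. Applied to a minimizing sequence, this proves (a).

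For a fixed control, the loss is continuous in $(\eta,y_0)$. Indeed, $f$ is decreasing, so the trajectories differ by at most $|y_{0,n}-y_0|+t\|\eta_n-\eta\|_\infty$. The corresponding functions $U$ are uniformly Lipschitz and converge uniformly. Comparison with an arbitrary fixed control now shows that limits of optimal processes are optimal. This proves (b).

Ad (c). The admissible controls form a convex cone. Move from an optimal $(E,\mu)$ towards an admissible $(\hat E,\hat\mu)$. The first variation of $y$ is $-\xi$, where $\dot\xi=f'\xi+\hat E-E$ and $\xi(0)=0$. The difference quotients of $y$ are bounded by $\int_0^t|\hat E-E|$, so we may differentiate (1) under the integral.

The equation for $w$ gives
$$\int_0^\infty e^{-\delta t}\psi_*\xi\,dt=\int_0^\infty e^{-\delta t}w(\hat E-E)\,dt .$$
The derivative of the loss is therefore $\Phi(\hat E,\hat\mu)-\Phi(E,\mu)$, where
$$\Phi(E,\mu)=r\int e^{-\delta t}\mu(dt)-\int_0^\infty e^{-\delta t}zE\,dt$$
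and $z$ belongs to the optimal process. Thus $(E,\mu)$ minimizes $\Phi$ over the cone.

Minimization over $0\le E\le K$ gives the conditions on $E$. By Fubini's theorem, the remaining functional is $\int e^{-\delta t}(r-\lambda)\,\mu(dt)$. It attains its minimum over the non-negative measures at $\mu$ only if $\lambda\le r$ everywhere and $\lambda=r$ holds $\mu$-a.e. ∎
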